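# Uniformly Valid and Efficient Inference for Sign-Restricted VARs

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing confidence intervals for sign-restricted structural vector autoregressions (SVARs) are either conservative or require a regular identified set. This paper constructs an interval that uses normal critical values and is uniformly valid over non-explosive VARs, with no rank condition or constraint qualification. Suppose that an endpoint of a non-degenerate identified set is attained by a single rotation vector, as a positive upper bound on an impulse response always is. We derive the limit distribution of the corresponding confidence bound and show that, with Gaussian errors and strictly feasible sign restrictions, no valid confidence set has a smaller asymptotic excess length. This holds at unit roots and at points where the endpoint is not differentiable. The price is an arbitrarily slowly diverging factor in the worst-case rate, which we prove to be unavoidable. (JEL: C12, C32)

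KEY WORDS: Efficiency Bounds, Moment Inequalities, Sign Restrictions, Structural VARs, Unit Roots.

## 1 Introduction

Since Faust (1998), Canova and De Nicoló (2002), and Uhlig (2005), sign restrictions have been a standard way of giving economic meaning to the shocks of a vector autoregression. Such restrictions only bound the impulse responses. As a result, Bayesian credible bands are not confidence bands, even in large samples (Moon and Schorfheide, 2012).

Granziera, Moon, and Schorfheide (2018), henceforth GMS, developed a general frequentist method. They form a $1-\alpha_1$ confidence set for the unit vector $q$ that identifies the shock. They then take the union, over this set, of $1-\alpha_2$ Wald intervals for the response $\theta$. Their Theorem 3 shows that the uniform asymptotic coverage is at least $1-\alpha_1-\alpha_2$.

That result needs three conditions. The roots of the VAR must be bounded away from the unit circle. The sign restrictions must be strictly feasible. Finally, the estimated reduced-form responses must have a nonsingular covariance matrix, which allows at most $n(p+1)$ restrictions with $n$ variables and $p$ lags. The interval is also conservative: in the simulations of GMS, nominal 90% intervals often cover with probability above 97%.

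This paper removes the three conditions and the conservativeness for scalar $\theta$. First, we construct an interval that is uniformly valid over non-explosive VARs under any finite collection of sign and zero restrictions. Second, we derive the limit distribution of its endpoints and show that its asymptotic coverage equals the nominal level. Third, we prove a lower bound on the excess length of every valid confidence set and show that the interval attains it. The bound is attained even at kinks, where the endpoint of the identified set is not differentiable. Fourth, we determine what efficiency at kinks costs in terms of the worst-case rate.

The idea is to replace the response by a Lagrangian. Adding a non-negative combination of the restricted responses to $\theta$ can only increase it, so a Wald upper bound for the sum is an upper bound for $\theta$. For each $q$, a quadratic program selects the weights. It makes the sum insensitive to $q$ and, subject to this, minimizes its variance.

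Several alternatives to the Bonferroni interval are available for SVARs. The delta-method interval of Gafarov, Meier, and Montiel Olea (2018) is pointwise valid under a linear independence condition. The robust Bayesian region of Giacomini and Kitagawa (2021) has a frequentist justification when the endpoints are differentiable. The projection region of Gafarov, Meier, and Montiel Olea (2025) needs only a valid confidence set for the reduced form, but its critical value grows with the number of VAR coefficients. These authors calibrate its robust Bayesian credibility and leave the excess frequentist coverage in place.

In the moment-inequality literature, Bugni, Canay, and Shi (2017) and Kaido, Molinari, and Stoye (2019) improve on projection when the moments have non-degenerate variances. Cox, Shi, and Shimizu (2025) obtain a chi-square test under a rank stability condition. Gafarov (2025) obtains normal critical values by regularizing a linear program that satisfies constraint qualifications. Budanova and Mbakop (2026) dispense with such qualifications for linear programs. Their coverage is exact under linear independence conditions, and their uniformly valid procedure solves a non-convex program in each bootstrap draw. To our knowledge, none of these methods has been shown to attain an efficiency bound when the Lagrange multipliers are not unique.

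We borrow several ideas. Combining a first-stage set for a nuisance parameter with an orthogonalized second-stage statistic follows Chaudhuri and Zivot (2011) and Andrews (2017). One-sided critical values at both ends of an identified set are due to Imbens and Manski (2004); see also Stoye (2009). The lower bound uses the testing argument of Pratt (1961), as developed by Armstrong and Kolesár (2018). Variance reduction by weighting tied optima appears in work on optimal treatment rules (Shi, Lu, and Song, 2020; Xu and Guo, 2025). Singular normal limits of least squares under unit roots go back to Sims, Stock, and Watson (1990), and Inoue and Kilian (2020) study uniform inference on point-identified responses.

The results have limits. Horizons and lag length are fixed. The efficiency theorem does not cover point-identified responses or endpoints attained by several vectors $q$, although the coverage theorem does. The analysis is asymptotic, and we report no simulations.

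Section 2 sets up the model and gives an example. Section 3 describes the interval, Section 4 states the results, Section 5 lists extensions, and Section 6 concludes. All proofs are in the Technical Appendix.

As for notation, $\mathbb S$ is the unit sphere in $\mathbb R^n$, $\|x\|_W=(x'Wx)^{1/2}$, and $x_+$ and $x_-$ are the componentwise positive and negative parts of $x$. Matrices carry the spectral norm, and $\preceq$ is the positive semidefinite order. The standard normal distribution function is $\Psi$, and $z_\alpha=\Psi^{-1}(1-\alpha)$. Throughout, $0<\alpha<1/2$.

## 2 General Setup and Illustrative Example

Consider the $n$-dimensional VAR

$$
y_t=AX_t+u_t,\qquad X_t=(y_{t-1}',\dots,y_{t-p}')',\qquad \mathbb E[u_tu_t']=\Sigma,\qquad t=1,\dots,T. \tag{1}
$$

Like GMS, we omit deterministic terms. The reduced-form parameter is $\mu=(\mathrm{vec}(A)',\mathrm{vech}(\Sigma)')'\in\mathbb R^d$. The distribution $P_\rho$ of the data is indexed by $\rho\in\mathcal R$, which consists of $A$ and the laws of $u_t$ and $X_1$.

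### 2.1 Sign Restrictions and Identified Sets

Let $C_h(A)$ be the moving-average coefficient at horizon $h$ and $\Sigma_{tr}$ the Cholesky factor of $\Sigma$. The responses to the shock of interest are $C_h(A)\Sigma_{tr}q$ for some $q\in\mathbb S$. The restrictions and the scalar object of interest are

$$
g(\mu,q)=\Phi(\mu)'q\ge0,\qquad \theta=f(\mu,q), \tag{2}
$$

where $\Phi=[\phi_1,\dots,\phi_r]$ is $n\times r$. A zero restriction enters as a pair of opposite columns.

We maintain that $f$ is a polynomial in $q$, and that its coefficients and $\Phi$ are twice continuously differentiable in $\mu$ wherever $\Sigma$ is positive definite. This covers impulse responses, cumulative responses, and variance decompositions. The violation of the restrictions is measured by $v(\mu,q)=\|g(\mu,q)_-\|$.

The identified sets are $F^q(\mu)=\{q\in\mathbb S:g(\mu,q)\ge0\}$ and $F^\theta(\mu)=\{f(\mu,q):q\in F^q(\mu)\}$. The smallest and largest elements of $F^\theta(\mu)$ are $\underline\theta(\mu)$ and $\bar\theta(\mu)$. A confidence set $CS$ is uniformly valid if

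$$
\liminf_{T\to\infty}\ \inf_{\rho\in\mathcal R}\ \inf_{\theta\in F^\theta(\mu(\rho))}P_\rho\{\theta\in CS\}\ge1-\alpha. \tag{3}
$$

We discuss the upper endpoint. Statements about the lower endpoint follow on replacing $f$ by $-f$.

### 2.2 Multipliers at an Endpoint

For $\lambda\in\mathbb R^r$ define the Lagrangian and its two gradients:

$$
\ell(\mu,q,\lambda)=f(\mu,q)+\lambda'g(\mu,q),\qquad a=\nabla_\mu\ell,\qquad b=(I_n-qq')\nabla_q\ell. \tag{4}
$$

All three are affine in $\lambda$. Suppose that $\bar\theta(\mu)$ is attained at a unique $q_*\in F^q(\mu)$, and let

$$
\mathcal M=\{\lambda\ge0:\ \lambda'g(\mu,q_*)=0,\ b(\mu,q_*,\lambda)=0\},\qquad 
\mathcal A=\{a(\mu,q_*,\lambda):\lambda\in\mathcal M\}. \tag{5}
$$

Both sets are non-empty polyhedra (Lemma B2). Under Assumption 2 below, the derivative of $\bar\theta$ in a direction $\dot\mu$ is $\min_{a\in\mathcal A}a'\dot\mu$ (Lemma B3). The endpoint therefore has a kink whenever $\mathcal A$ has more than one element.

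For an impulse response, uniqueness of $q_*$ is automatic if $\bar\theta>0$. In that case $f$ is linear in $q$, and two distinct maximizers would have a feasible normalized sum with value $2\bar\theta/\|q_1+q_2\|>\bar\theta$. Hence both endpoints are uniquely attained whenever $\underline\theta<0<\bar\theta$.

### 2.3 A Kink in a Bivariate VAR(1)

Let $n=2$ and $p=1$, and write $x=\Sigma_{tr}q$. Require both responses to be non-negative on impact and after one period, so that $x\ge0$ and $Ax\ge0$. Let $\theta=x_1$. Suppose that the true $A$ is diagonal with diagonal entries in $(0,1)$ and that $\Sigma_{21}<0$.

At the upper endpoint $x_2=0$. The second restriction binds, and so does the fourth, which reads $A_{21}x_1+A_{22}x_2\ge0$. Only $\lambda_2+A_{22}\lambda_4$ is determined, so $\mathcal M$ is a segment. A small negative $A_{21}$ lowers $\bar\theta$, whereas a small positive one leaves it unchanged.

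Every multiplier in the segment gives the same population bound. However, any weight on the fourth restriction adds the sampling error of $\hat A_{21}$. An efficient procedure has to find $\lambda_4=0$ without knowing that $A_{21}=0$.

## 3 Implementation

The procedure uses one tuning sequence $\kappa=\kappa_T\ge1$, with $\kappa\to\infty$ and $\log\kappa/\log T\to0$. It may diverge arbitrarily slowly.

### 3.1 Estimating the Reduced-Form Parameters

Let $\hat A$ be the OLS estimator, with residuals $\hat u_t$. Put $\hat\Sigma=T^{-1}\sum\hat u_t\hat u_t'$ and $S=T^{-1}\sum X_tX_t'$. Let $\hat\Omega$ be the sample covariance matrix of $\mathrm{vech}(\hat u_t\hat u_t')$, and define

$$
\hat\Lambda=\mathrm{diag}(S^{-1}\otimes\hat\Sigma,\ \hat\Omega),\qquad \hat V=\hat\Lambda+\kappa^{-1}I_d.
$$

No differencing, lag augmentation, or unit-root pretest is used.

### 3.2 Confidence Set for $q$

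The first-stage set is

$$
CS^q=\{q\in\mathbb S:\ \sqrt T\,v(\hat\mu,q)\le\kappa\}. \tag{6}
$$

It does not depend on $f$, so it is computed once for all responses. Its coverage probability tends to one.

### 3.3 Bounds for $\theta$ Conditional on $q$

**Multiplier.** Let $\hat\lambda(q)$ minimize, over $\lambda\ge0$, the strictly convex quadratic function

$$
\hat J(\lambda;q)=\sqrt T\,\lambda'g(\hat\mu,q)+\frac\kappa2\|a(\hat\mu,q,\lambda)\|_{\hat V}^2+\frac{\kappa^3}2\|b(\hat\mu,q,\lambda)\|^2+\frac1{2\kappa}\|\lambda\|^2. \tag{7}
$$

The first term removes slack restrictions. The second favors a small variance and dominates the sampling noise in the first. The third makes the Lagrangian insensitive to $q$, and the fourth bounds the multiplier. Define

$$
\hat s(q)=\Big(\|a(\hat\mu,q,\hat\lambda(q))\|_{\hat V}^2+\kappa^{-1}\Big)^{1/2}.
$$

**Tail probabilities.** Define a penalized midpoint of the identified set and a weight:

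$$
\theta^\circ(\mu)=\tfrac12\max_{q\in\mathbb S}\{f(\mu,q)-\kappa v(\mu,q)\}+\tfrac12\min_{q\in\mathbb S}\{f(\mu,q)+\kappa v(\mu,q)\},
$$

$$
\hat w(q)=\Psi\big(\kappa[f(\hat\mu,q)-\theta^\circ(\hat\mu)]\big).
$$

The upper tail receives probability $\alpha\hat w(q)$, which is almost all of $\alpha$ when the response is well above the midpoint.

**Bounds.** The conditional upper bound is

$$
U(q)=\ell(\hat\mu,q,\hat\lambda(q))+z_{\alpha\hat w(q)}\,\hat s(q)/\sqrt T. \tag{8}
$$

The lower bound $L(q)$ is minus the upper bound computed for $-f$. Its tail probability is $\alpha(1-\hat w(q))$.

### 3.4 Confidence Interval for $\theta$

The proposed interval is

$$
CS^\theta=[L,U],\qquad L=\min_{q\in CS^q}L(q),\qquad U=\max_{q\in CS^q}U(q). \tag{9}
$$

It is empty if $CS^q$ is empty or $L>U$. Each $q$ requires two quadratic programs and no simulation. As in GMS, the theory abstracts from any discretization of $\mathbb S$.

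## 4 Large Sample Analysis

Section 4.1 treats coverage and Section 4.2 treats length.

### 4.1 Uniform Coverage

Let $\mathbf A$ be the companion matrix and $\mathbf B=(I_n,0,\dots,0)'$, so that $X_{t+1}=\mathbf AX_t+\mathbf Bu_t$.

**Assumption 1.** *For some constant $M$, $\mathcal R$ is the set of all $\rho$ such that:*

*(i) The $u_t$ are i.i.d. with mean zero and are independent of $X_1$. Moreover, $\mathbb E\|u_t\|^8<M$, $\mathbb E\|X_1\|^4<M$, and $\|\Sigma^{-1}\|<M$.*

*(ii) $\|A\|<M$, and every eigenvalue of $\mathbf A$ has modulus at most one.*

Condition (ii) permits cointegration, repeated and seasonal unit roots, and roots that approach the unit circle at any speed. The columns of $\Phi$ may be collinear, opposed, or zero, and their estimates may have zero asymptotic variance.

The matrices $\Gamma_m=\sum_{j=0}^{m-1}\mathbf A^j\mathbf B\Sigma\mathbf B'(\mathbf A^j)'$ increase with $m$ and are positive definite for $m\ge p$. Hence $\Pi=\lim_m\Gamma_m^{-1}$ exists. It is singular when there are unit roots. Define

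$$
\Lambda=\mathrm{diag}\big(\Pi\otimes\Sigma,\ \mathrm{Var}[\mathrm{vech}(u_tu_t')]\big),\qquad V=\Lambda+\kappa^{-1}I_d,\qquad Z=\sqrt T(\hat\mu-\mu).
$$

**Lemma 1.** *Under Assumption 1, $\Lambda$ is bounded on $\mathcal R$. Along every sequence or subsequence $\rho_T\in\mathcal R$:*

*(i) $V^{-1/2}\hat VV^{-1/2}\to_pI_d$.*

*(ii) If $c_T$ is non-random, $\|c_T\|_V\le1$, and $\|c_T\|_\Lambda\to\sigma$, then $c_T'Z\Rightarrow N(0,\sigma^2)$. In particular, $V^{-1/2}Z=O_p(1)$.*

The first theorem gives the coverage conclusion of Theorem 3 of GMS without their stationarity, feasibility, and rank conditions.

**Theorem 1.** *Under Assumption 1, the interval $CS^\theta$ in (9) satisfies (3).*

### 4.2 Length and Efficiency

The next assumption is needed only for the lower bound on length and for uniform rates. Without zero restrictions it is equivalent, by Gordan's theorem, to Assumption 1(i) of GMS at the point $\mu$.

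**Assumption 2.** *At $\mu$, the columns that define zero restrictions, taking one from each pair, are linearly independent. Some $x_0\ne0$ satisfies the zero restrictions and satisfies all other restrictions strictly.*

Any number of sign restrictions may bind at $q_*$. Define

$$
\sigma_*=\min_{a\in\mathcal A}\|a\|_\Lambda, \tag{10}
$$

and let $a_*=a(\mu,q_*,\lambda_*)$ be a minimizer. One exists because $\Lambda^{1/2}\mathcal A$ is a polyhedron.

**Theorem 2.** *Let Assumption 1 hold. Fix $\rho\in\mathcal R$ such that $\underline\theta<\bar\theta$ and $\bar\theta$ is attained at a unique $q_*$.*

*(i) The upper confidence bound satisfies*

$$
\sqrt T(U-\bar\theta)=a_*'Z+z_\alpha\sigma_*+o_p(1)\ \Rightarrow\ N(z_\alpha\sigma_*,\sigma_*^2).
$$

*If $\sigma_*>0$, then $P_\rho\{\bar\theta\in CS^\theta\}\to1-\alpha$, so that (3) holds with equality.*

*(ii) Suppose also that $u_t$ is Gaussian under $\rho$, that Assumption 2 holds at $\mu(\rho)$, and that $\sigma_*>0$. Let $\tilde U$ be the supremum of any confidence set that satisfies (3). Then, for every $\tau>0$,*

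$$
\liminf_{T\to\infty}P_\rho\{\sqrt T(\tilde U-\bar\theta)\ge\tau\}\ \ge\ \Psi\Big(z_\alpha-\frac\tau{\sigma_*}\Big)\ =\ \lim_{T\to\infty}P_\rho\{\sqrt T(U-\bar\theta)\ge\tau\}. \tag{11}
$$

Thus the excess length $\sqrt T(U-\bar\theta)_+$ is asymptotically smallest in the sense of first-order stochastic dominance. If $\sigma_*=0$, part (i) shows that it vanishes.

The proof of (ii) uses the competitor's coverage only along Gaussian sequences within $O(T^{-1/2})$ of $\mu$. The bound therefore also applies to procedures that are valid only near $\rho$, including the Bonferroni interval at interior points of its parameter set.

The gain is easiest to see for an impulse response when no restriction binds at $q_*$. The Bonferroni bound then has the expansion in (i) with $z_{\alpha_2/2}$ in place of $z_\alpha$. The projection bound has it with the square root of the $1-\alpha$ quantile of $\chi^2_d$. For the four-variable VAR(2) of GMS, with $\alpha=0.10$ and $\alpha_2=0.05$, the constant is 1.28 for $CS^\theta$, 1.96 for Bonferroni, and 7.35 for projection.

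Theorem 2 compares lengths at a fixed $\rho$. The next theorem concerns the worst case over $\rho$.

**Theorem 3.** *Let Assumption 1 hold.*

*(i) Let $\mathcal K$ be a compact set of reduced-form parameters at which Assumption 2 holds. There is a constant $C$ such that*

$$
\inf_{\rho\in\mathcal R:\,\mu(\rho)\in\mathcal K}P_\rho\big\{|U-\bar\theta|+|L-\underline\theta|\le C\kappa^3/\sqrt T\big\}\to1.
$$

*(ii) In the setting of Theorem 2(ii), suppose that $\Lambda a$ and $\Lambda a_*$ are linearly independent for some $a\in\mathcal A$. Suppose that, for some $\tau>0$, the probability on the left of (11) converges to the lower bound. Then for every $K>0$ there are $\rho_T\in\mathcal R$ with $\mu_T=\mu(\rho_T)=\mu+O(T^{-1/2})$ such that*

$$
\liminf_{T\to\infty}P_{\rho_T}\{\sqrt T(\tilde U-\bar\theta(\mu_T))\ge K\}\ge1-\alpha.
$$

The linear independence condition holds in the example of Section 2.3. Part (ii), which is in the spirit of Hirano and Porter (2012), says that no valid set is both efficient at such a kink and uniformly $\sqrt T$-accurate near it. Since $\kappa$ may diverge arbitrarily slowly, part (i) gives every uniform rate that this leaves possible.

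The loss does not arise around points where $\mathcal A$ is a singleton. There, Lemmas B3 and B5 and Le Cam's third lemma show that the limit in Theorem 2(i) is the same along the local alternatives of Lemma B5.

## 5 Extensions

**A Uniform $\sqrt T$ Rate.** Fix $\beta\in(0,\alpha)$ and compute $CS^\theta$ with $\alpha-\beta$ in place of $\alpha$. Intersect it with the union of the sets $F^\theta(\tilde\mu)$ over the $1-\beta$ Wald ellipsoid based on $\hat V$. The ellipsoid is uniformly valid by Lemma 1 and $\Lambda\preceq V$, so the intersection satisfies (3). By Lemma B3(i), its excess length is $O_p(T^{-1/2})$ uniformly on $\mathcal K$. In Theorem 2(i), the cost is at most the replacement of $z_\alpha$ by $z_{\alpha-\beta}$.

**Other Estimators.** Theorems 1, 2(i), and 3(i) use Assumption 1 only through Lemma 1 and the fact that $\mu$ stays in a compact set. They therefore hold for any uniformly asymptotically normal $\hat\mu$ whose covariance matrix is bounded, uniformly nonsingular, and uniformly consistently estimated.

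**Several Shocks.** The proof of Theorem 1 does not use linearity of $g$ in $q$. It applies unchanged when $q$ is a matrix with orthonormal columns and $b$ is the gradient of $\ell$ along the set of such matrices. We make no efficiency claim for that case.

## 6 Conclusion

Centering the conditional Wald bounds at a variance-minimizing Lagrangian makes the Bonferroni correction unnecessary. The resulting interval is uniformly valid with unit roots and with degenerate restrictions. Under the conditions of Theorem 2, no valid confidence set has a smaller asymptotic excess length, whether or not the endpoint is differentiable. Efficiency when several rotation vectors attain an endpoint, and the choice of $\kappa$ in finite samples, remain open.

# Technical Appendix

Section A proves the results of Section 4, using the lemmas in Section B.

The letter $C$ denotes constants that do not depend on $T$. They do not depend on $\rho$ either, unless $\rho$ has been fixed. The symbol $\epsilon_T$ denotes any term that is $O_p(T^{-\gamma})$ for some $\gamma>0$. Multiplying such a term by a power of $\kappa$ or of $\log T$ gives another such term.

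## A Proofs of Main Results

### A.1 Proof of Lemma 1

Boundedness of $\Lambda$ follows from Assumption 1(i) and Lemma B4. Let $m=\lceil T^{1/4}\rceil$ and $H=T^{-1/2}\sum X_tu_t'$. For $t>m$ write

$$
\Gamma_m^{-1/2}X_t=x_t+\eta_t,\qquad x_t=\Gamma_m^{-1/2}\mathbf A^mX_{t-m},\qquad \eta_t=\sum_{j=0}^{m-1}\Gamma_m^{-1/2}\mathbf A^j\mathbf Bu_{t-1-j}.
$$

**Step 1: Sample moments of $\Pi X_t$.** Both $\eta_t$ and $\Pi X_t$ are linear in the independent vectors $X_1,u_1,u_2,\dots$. The squared norms of their coefficients have bounded sums, for $\eta_t$ because $\mathrm{Var}(\eta_t)=I$ and for $\Pi X_t$ by Lemma B4. Their fourth moments are therefore bounded. Since $\eta_t$ is $m$-dependent, Chebyshev's inequality gives

$$
T^{-1}\sum_{t>m}\eta_t=\epsilon_T,\qquad T^{-1}\sum_{t>m}\eta_t\eta_t'=I+\epsilon_T.
$$

Lemma B4 also gives $\mathbb E\|\Pi X_t-\Pi\Gamma_m^{1/2}\eta_t\|^2\le Cm^{-1/2}$ and $\Pi\Gamma_m\Pi=\Pi+\epsilon_T$. By the Cauchy–Schwarz inequality,

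$$
T^{-1}\sum_t\Pi X_t=\epsilon_T,\qquad \Pi S\Pi=\Pi+\epsilon_T. \tag{A.1}
$$

**Step 2: A self-normalized bound.** This step follows Lai and Wei (1982). Let $e_t$ be scalar martingale differences with conditional variance at most $C$. Let $\zeta_t$ be predictable vectors with $\mathbb E\|\zeta_t\|^2\le T^C$. Put $G_t=I+\sum_{i\le t}\zeta_i\zeta_i'$ and $s_t=\sum_{i\le t}\zeta_ie_i$. Then

$$
\mathbb E_{t-1}[s_t'G_t^{-1}s_t]\le s_{t-1}'G_{t-1}^{-1}s_{t-1}+C\zeta_t'G_t^{-1}\zeta_t,
$$

and $\zeta_t'G_t^{-1}\zeta_t=1-\det G_{t-1}/\det G_t\le\log(\det G_t/\det G_{t-1})$. Summing and using Jensen's inequality,

$$
\mathbb E\|G_T^{-1/2}s_T\|^2\le C\log T. \tag{A.2}
$$

The moment condition holds for $\zeta_t=X_t$ and $\zeta_t=x_t$, because $\|\mathbf A^j\|$ grows at most polynomially.

**Step 3: The inverse of $S$.** Let $G=I+\sum_{t>m}x_tx_t'$. For each $j<m$, the vector $x_t$ is predictable relative to $u_{t-1-j}$. Applying (A.2) to each $j$ and each coordinate gives

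$$
K_T:=\Big\|G^{-1/2}\sum_{t>m}x_t\eta_t'\Big\|=O_p(m\sqrt{\log T}).
$$

For every unit vector $c$,

$$
\sum_{t>m}(c'x_t+c'\eta_t)^2\ge\|c\|_G^2-1-2K_T\|c\|_G+\sum_{t>m}(c'\eta_t)^2\ge\sum_{t>m}(c'\eta_t)^2-1-K_T^2.
$$

Hence $S\succeq(1-\epsilon_T)\Gamma_m$, and $S^{-1}\preceq\Pi+\epsilon_TI$ by Lemma B4. Together with (A.1) this yields

$$
0\preceq(S^{-1}-\Pi)S(S^{-1}-\Pi)=S^{-1}-2\Pi+\Pi S\Pi\preceq\epsilon_TI.
$$

Thus $(S^{-1}-\Pi)S^{1/2}=\epsilon_T$. Moreover, $S^{-1/2}=O_p(1)$, and (A.2) gives $S^{-1/2}H=O_p(\sqrt{\log T})$. Therefore

$$
S^{-1}=\Pi+\epsilon_T,\qquad S^{-1}H=\Pi H+\epsilon_T.
$$

**Step 4: Conclusion.** We have $\sqrt T(\hat A-A)=H'S^{-1}$ and $\hat\Sigma=T^{-1}\sum u_tu_t'-T^{-1}H'S^{-1}H$. Hence

$$
Z=T^{-1/2}\sum_t\psi_t+\epsilon_T,\qquad \psi_t=\begin{pmatrix}\Pi X_t\otimes u_t\\ \mathrm{vech}(u_tu_t'-\Sigma)\end{pmatrix}. \tag{A.3}
$$

Also, $\sum\|\hat u_t-u_t\|^2=\mathrm{tr}(H'S^{-1}H)=O_p(\log T)$, so $\sum\|\hat u_t-u_t\|^4=O_p(\log^2T)$. By Hölder's inequality, the sample moments of $\hat u_t$ and $u_t$ up to order four differ by $\epsilon_T$. The eighth-moment bound then gives $\hat\Lambda=\Lambda+\epsilon_T$. Since $\|V^{-1}\|\le\kappa$, part (i) follows.

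The $\psi_t$ are martingale differences with bounded fourth moments. By (A.1), their average conditional variance is $\Lambda+\epsilon_T$. Because $\|c_T\|^2\le\kappa$, the conditional variances of $T^{-1/2}c_T'\psi_t$ sum to $\sigma^2+o_p(1)$, and their fourth moments sum to $O(\kappa^2/T)$. The martingale central limit theorem gives $c_T'Z\Rightarrow N(0,\sigma^2)$. Applying this along subsequences to the columns of $V^{-1/2}$ shows that $V^{-1/2}Z=O_p(1)$. $\square$

### A.2 Proof of Theorem 1

From now on we work on the event that $\|\hat V\|\le C$ and that $\hat\mu$ lies in a fixed compact convex set on which $\Sigma$ is positive definite and which contains all $\mu(\rho)$. Its probability tends to one uniformly.

By Taylor's theorem, uniformly over $q\in\mathbb S$ and $\|\lambda\|\le C\kappa^2$,

$$
\sqrt T[\ell(\hat\mu,q,\lambda)-\ell(\mu,q,\lambda)]=a(\mu,q,\lambda)'Z+\epsilon_T. \tag{A.4}
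$$

On the same set, replacing $\hat\mu$ by $\mu$ changes $a$, $b$, and $\theta^\circ$ by $\epsilon_T$.

Take any $\rho_T\in\mathcal R$ and $q_T\in F^q(\mu_T)$, and let $\theta_T=f(\mu_T,q_T)$. It suffices to show that every subsequence has a further subsequence along which the limit superior of the non-coverage probability is at most $\alpha$. Since $\sqrt Tv(\hat\mu,q_T)\le C\|Z\|$, we have $q_T\in CS^q$ with probability approaching one. We suppress the arguments $(\mu_T,q_T)$.

**Step 1: The gradient is asymptotically non-random.** Let $J$ be the function (7) with $(\mu_T,V)$ in place of $(\hat\mu,\hat V)$, and let $\lambda^o$ minimize it over $\lambda\ge0$. Define the non-random quantities

$$
a^o=a(\lambda^o),\qquad s^o=(\|a^o\|_V^2+\kappa^{-1})^{1/2}.
$$

From $g\ge0$ and $J(\lambda^o)\le J(0)\le C\kappa^3$ we get $\|\lambda^o\|\le C\kappa^2$. Lemma B1 gives the same bound for $\hat\lambda$. For multipliers of this size, (A.4) implies

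$$
\hat J(\lambda)=J(\lambda)+[a(\lambda)-a(0)]'Z+\frac\kappa2a(\lambda)'(\hat V-V)a(\lambda)+\epsilon_T.
$$

Put $D=\|a(\hat\lambda)-a^o\|_V$. By Lemma 1, $\xi=\|V^{-1/2}Z\|$ is $O_p(1)$ and $\delta=\|V^{-1/2}\hat VV^{-1/2}-I\|$ is $o_p(1)$.

Since $\lambda^o$ minimizes the convex quadratic $J$ over a convex set, $J(\hat\lambda)-J(\lambda^o)\ge\kappa D^2/2$. Combining this with $\hat J(\hat\lambda)\le\hat J(\lambda^o)$ gives

$$
\frac\kappa2D^2\le\xi D+\frac\kappa2\delta D(D+2s^o)+\epsilon_T.
$$

When $\delta\le1/2$, it follows that $D\le4\xi/\kappa+4\delta s^o+\epsilon_T$. As $s^o\ge\kappa^{-1/2}$, we obtain $D=o_p(s^o)$. Consequently $\hat s/s^o\to_p1$ and $a(\hat\lambda)'Z=a^{o\prime}Z+o_p(s^o)$.

**Step 2: The two tails.** Because $\hat\lambda\ge0$ and $g\ge0$, we have $\ell(\mu_T,q_T,\hat\lambda)\ge\theta_T$. By (A.4) and Step 1,

$$
\frac{\sqrt T[\ell(\hat\mu,q_T,\hat\lambda)-\theta_T]}{\hat s}\ge\frac{a^{o\prime}Z}{s^o}+o_p(1).
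$$

Moreover, $\hat w(q_T)=w_T+\epsilon_T$, where $w_T=\Psi(\kappa[\theta_T-\theta^\circ(\mu_T)])$ is non-random.

Pass to a subsequence along which $w_T\to w$ and $\|a^o\|_\Lambda/s^o\to\sigma\le1$. By Lemma 1, the right-hand side above converges in distribution to $N(0,\sigma^2)$. For small $\varepsilon>0$, we have $z_{\alpha\hat w}\ge z_{\alpha w+\varepsilon}>0$ with probability approaching one. Letting $\varepsilon\downarrow0$ gives

$$
\limsup P_{\rho_T}\{U(q_T)<\theta_T\}\le\alpha w.
$$

The same argument for $-f$ gives $\limsup P_{\rho_T}\{L(q_T)>\theta_T\}\le\alpha(1-w)$ along a further subsequence. When $q_T\in CS^q$, we have $L\le L(q_T)$ and $U\ge U(q_T)$. The two bounds sum to $\alpha$. $\square$

### A.3 Proof of Theorem 2, Part (i)

In this proof $a(\lambda)$ and $b(\lambda)$ are evaluated at $(\mu,q_*)$. Since $a_*$ minimizes $\|\cdot\|_\Lambda$ on the convex set $\mathcal A$,

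$$
a'\Lambda a_*\ge\sigma_*^2\quad\text{and}\quad\|a\|_\Lambda^2\ge\sigma_*^2+\|a-a_*\|_\Lambda^2\qquad\text{for all }a\in\mathcal A. \tag{A.5}
$$

**Step 1: Localization.** Let

$$
\mathcal Q=\{q\in CS^q:\ f(\hat\mu,q)\ge\bar\theta-\kappa^4/\sqrt T\}.
$$

This set contains $q_*$ with probability approaching one. For $q\in CS^q\setminus\mathcal Q$, Lemma B1 gives $\sqrt T(U(q)-\bar\theta)\le C\kappa^3-\kappa^4\to-\infty$, so these points can be ignored. All remainders below are uniform over $q\in\mathcal Q$.

On $\mathcal Q$, the function $e(q)$ of Lemma B2 is $O_p(\kappa^4/\sqrt T)$. That lemma therefore gives

$$
\|q-q_*\|=\epsilon_T,\qquad \sup_{\lambda\in\mathcal M}\sqrt T[\ell(\mu,q,\lambda)-\bar\theta]\le\epsilon_T. \tag{A.6}
$$

By compactness of $\mathbb S$, we have $\max_q\{f-\kappa v\}\to\bar\theta$ and $\min_q\{f+\kappa v\}\to\underline\theta$ at $\mu$. Hence $\theta^\circ(\hat\mu)\to_p(\underline\theta+\bar\theta)/2<\bar\theta$. It follows that $\hat w(q)\to_p1$ and $\hat z:=z_{\alpha\hat w(q)}\to_pz_\alpha$.

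**Step 2: A comparison multiplier.** Define

$$
R(\lambda)=\big(\|a(\lambda)\|_{\hat V}^2+\kappa^{-2}\|\lambda\|^2\big)^{1/2}.
$$

This function is Lipschitz with a bounded constant, and $R(\lambda_*)\to_p\sigma_*$. We claim that, for random $\lambda_T\in\mathcal M$,

$$
R(\lambda_T)\le\sigma_*+o_p(1)\quad\text{implies}\quad\|a(\lambda_T)-a_*\|_V=o_p(1). \tag{A.7}
$$

Indeed, by (A.5) and Lemma 1(i),

$$
\sigma_*^2+\|a(\lambda_T)-a_*\|_\Lambda^2+\kappa^{-1}\|a(\lambda_T)\|^2\le\|a(\lambda_T)\|_V^2\le\sigma_*^2+o_p(1),
$$

and $\kappa^{-1}\|a_*\|^2\to0$.

Let $\lambda^\dagger$ minimize $R$ on $\mathcal M$. Then $R(\lambda^\dagger)\le R(\lambda_*)\le C$, so $\|\lambda^\dagger\|\le C\kappa$. By (A.7) and Lemma 1,

$$
R(\lambda^\dagger)\to_p\sigma_*,\qquad a(\lambda^\dagger)'Z=a_*'Z+o_p(1).
$$

**Step 3: The basic inequality.** Put $Y(q,\lambda)=\sqrt T[\ell(\hat\mu,q,\lambda)-\bar\theta]$. By (A.6), uniformly over $\|\lambda\|\le C\kappa^2$,

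$$
\hat J(\lambda;q)+Y(q,0)=Y(q,\lambda)+\frac\kappa2R(\lambda)^2+\frac{\kappa^3}2\|b(\lambda)\|^2+\epsilon_T.
$$

By (A.4), (A.6), and Step 2, $Y(q,\lambda^\dagger)\le a_*'Z+o_p(1)$. Also, $b(\lambda^\dagger)=0$.

Write $\hat\lambda=\hat\lambda(q)$, $\beta=\|b(\hat\lambda)\|$, and $\Delta=R(\hat\lambda)-R(\lambda^\dagger)$. The inequality $\hat J(\hat\lambda;q)\le\hat J(\lambda^\dagger;q)$ becomes

$$
Y(q,\hat\lambda)+\frac\kappa2\Delta^2+\kappa R(\lambda^\dagger)\Delta+\frac{\kappa^3}2\beta^2\le a_*'Z+o_p(1).
$$

By (A.6) and Lemma B1, $\hat\lambda'g(\mu,q_*)=\hat\lambda'g(\hat\mu,q)+\epsilon_T=\epsilon_T$. Hoffman's bound, stated in Section B, then gives

$$
\mathrm{dist}(\hat\lambda,\mathcal M)\le C\beta+\epsilon_T. \tag{A.8}
$$

Hence $\Delta\ge-C\beta-\epsilon_T$. Using $C\kappa\beta\le\kappa^3\beta^2/4+C^2/\kappa$, we conclude that

$$
Y(q,\hat\lambda)+\frac\kappa2\Delta^2+\frac{\kappa^3}4\beta^2\le a_*'Z+o_p(1). \tag{A.9}
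$$

**Step 4: Upper bound.** We have $\hat s(q)\le R(\hat\lambda)+o_p(1)=\sigma_*+\Delta+o_p(1)$. By (A.9),

$$
\sqrt T(U(q)-\bar\theta)\le a_*'Z+\hat z\sigma_*+\hat z\Delta-\frac\kappa2\Delta^2+o_p(1)\le a_*'Z+z_\alpha\sigma_*+o_p(1).
$$

The last step uses $\hat z\Delta-\kappa\Delta^2/2\le\hat z^2/(2\kappa)$.

**Step 5: Lower bound.** Take $q=q_*$. Since $\ell(\mu,q_*,\hat\lambda)\ge\bar\theta$, (A.4) and Lemma 1 give

$$
Y(q_*,\hat\lambda)\ge a(\hat\lambda)'Z+\epsilon_T\ge-O_p(1)(1+|\Delta|).
$$

Substituting this into (A.9) shows that $\Delta$ and $\beta$ are $o_p(1)$. By (A.8), the point of $\mathcal M$ nearest to $\hat\lambda$ is within $o_p(1)$ of it, and so satisfies the hypothesis of (A.7). Therefore $\|a(\hat\lambda)-a_*\|_V=o_p(1)$. It follows that $\hat s(q_*)\to_p\sigma_*$ and

$$
\sqrt T(U(q_*)-\bar\theta)\ge a_*'Z+z_\alpha\sigma_*+o_p(1).
$$

Steps 4 and 5 prove the expansion, and Lemma 1 gives its limit law. Finally, Lemma B1 applied at a vector that attains $\underline\theta$ gives $L\le\underline\theta+o_p(1)$. Thus $L<\bar\theta$ with probability approaching one. If $\sigma_*>0$, the coverage probability of $\bar\theta$ tends to $\Psi(z_\alpha)=1-\alpha$. $\square$

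### A.4 Proof of Theorem 2, Part (ii)

The equality in (11) follows from part (i). For the inequality, let

$$
E_T=\{\sqrt T(\tilde U-\bar\theta)\ge\tau\},\qquad c_\tau=\tau a_*/\sigma_*^2,
$$

and let $\rho_T(c)$ be the local alternatives of Lemma B5.

Fix $\tau'>\tau$. By Lemma B3(ii) and (A.5), the upper endpoint under $\rho_T(c_{\tau'})$ is $\bar\theta+(\tau'+o(1))/\sqrt T$. This endpoint belongs to the identified set, so (3) implies $\liminf P_{\rho_T(c_{\tau'})}(E_T)\ge1-\alpha$.

Write $Q_T=P_{\rho_T(c_\tau)}$. By Lemma B5, the total variation distance between $Q_T$ and $P_{\rho_T(c_{\tau'})}$ tends to $2\Psi((\tau'-\tau)/(2\sigma_*))-1$. Letting $\tau'\downarrow\tau$ gives $\liminf Q_T(E_T)\ge1-\alpha$.

Let $LR_T=dQ_T/dP_\rho$ and $B_T=\{LR_T\ge k\}$, where $\log k=\tau^2/(2\sigma_*^2)-z_\alpha\tau/\sigma_*$. By Lemma B5, $B_T$ differs from $\{a_*'Z\ge\tau-z_\alpha\sigma_*\}$ by an event of vanishing probability. Hence $P_\rho(B_T)\to\Psi(z_\alpha-\tau/\sigma_*)$, and Le Cam's third lemma gives $Q_T(B_T)\to1-\alpha$.

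The Neyman–Pearson identity reads

$$
k[P_\rho(E_T)-P_\rho(B_T)]=\mathbb E_\rho\big[|LR_T-k|\,1_{E_T\triangle B_T}\big]+Q_T(E_T)-Q_T(B_T). \tag{A.10}
$$

The limit inferior of the right-hand side is non-negative, which proves (11). $\square$

### A.5 Proof of Theorem 3

**Part (i).** With probability approaching one uniformly, $\|\hat\mu-\mu\|\le\sqrt{\kappa/T}$. On this event, for large $T$, we have $F^q(\mu)\subset CS^q$, and $v(\mu,q)\le2\kappa/\sqrt T$ on $CS^q$.

Apply Lemma B3(i) on a finite cover of $\mathcal K$ and normalize the resulting vector. This shows that every $q\in CS^q$ is within $C\kappa/\sqrt T$ of $F^q(\mu)$. The extreme values of $f(\hat\mu,\cdot)$ on $CS^q$ are therefore within $C\kappa/\sqrt T$ of $\underline\theta$ and $\bar\theta$. Lemma B1 completes the proof.

**Part (ii).** By hypothesis, the left-hand side of (A.10) tends to zero. The expectation on the right must then tend to zero as well. Since $LR_T$ has a continuous limit law, $P_\rho(E_T\triangle B_T)\to0$.

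By linear independence, there is a $c$ with $c'\Lambda a_*=\tau$ and $c'\Lambda a=-K$. Let $\rho_T=\rho_T(c)$. Contiguity and Le Cam's third lemma give

$$
P_{\rho_T}(E_T)=P_{\rho_T}(B_T)+o(1)\to1-\alpha.
$$

By Lemma B3(ii), $\sqrt T(\bar\theta(\mu_T)-\bar\theta)\le-K+o(1)$. On $E_T$ we therefore have $\sqrt T(\tilde U-\bar\theta(\mu_T))\ge\tau+K+o(1)$. $\square$

## B Additional Technical Lemmas

We use two classical results.

- *Hoffman's (1952) bound.* If the polyhedron $\mathcal P=\{x:Gx\ge h\}$ is non-empty, there is a $C$ such that $\mathrm{dist}(x,\mathcal P)\le C\|(Gx-h)_-\|$ for all $x$.
- *Łojasiewicz's inequality* (Bochnak, Coste, and Roy, 1998, Corollary 2.6.7). Let $e_1$ and $e_2$ be continuous semialgebraic functions on a compact semialgebraic set. If $e_2$ vanishes wherever $e_1$ does, then $|e_2|\le C|e_1|^\gamma$ for some $C$ and $\gamma>0$.

**Lemma B1.** *On the event described at the start of Section A.2, every $q\in CS^q$ satisfies*

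$$
\|\hat\lambda(q)\|\le C\kappa^2,\qquad \sqrt T\,|\hat\lambda(q)'g(\hat\mu,q)|\le C\kappa^3,\qquad \sqrt T\,|U(q)-f(\hat\mu,q)|\le C\kappa^3.
$$

*The last bound also holds for $L(q)$.*

**Proof.** We have $\hat J(\hat\lambda;q)\le\hat J(0;q)\le C\kappa^3$. By (6),

$$
\sqrt T\hat\lambda'g(\hat\mu,q)\ge-\kappa\|\hat\lambda\|\ge-\frac{\|\hat\lambda\|^2}{4\kappa}-\kappa^3.
$$

Therefore $\frac\kappa2\|a(\hat\mu,q,\hat\lambda)\|_{\hat V}^2+\frac1{4\kappa}\|\hat\lambda\|^2\le C\kappa^3$. These inequalities give the first two bounds and $\hat s(q)\le C\kappa$.

Since $\kappa v(\hat\mu,q)\le\kappa^2/\sqrt T\le C$, we have $|\theta^\circ(\hat\mu)|\le C$. Thus $\hat w(q)\ge\Psi(-C\kappa)$ and $0<z_{\alpha\hat w(q)}\le C\kappa$. The third bound follows from (8). $\square$

**Lemma B2.** *Fix $\mu$ such that $\bar\theta$ is attained at a unique $q_*$. Let $e(q)=v(\mu,q)+(\bar\theta-f(\mu,q))_+$. Then:*

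*(i) $\mathcal M$ is non-empty.*

*(ii) $\|q-q_*\|\le Ce(q)^\gamma$ on $\mathbb S$, for some $\gamma>0$.*

*(iii) $\ell(\mu,q,\lambda)-\bar\theta\le Ce(q)\|q-q_*\|$ for all $\lambda\in\mathcal M$ and all $q\in\mathbb S$ near $q_*$.*

**Proof.** (i) The function $\tilde f(x)=f(\mu,x/\|x\|)$ attains its maximum over $\{x\ne0:\Phi'x\ge0\}$ at $q_*$. Put

$$
\nu=-\nabla\tilde f(q_*)=-(I-q_*q_*')\nabla_qf(\mu,q_*).
$$

The constraints are linear, so the Kuhn–Tucker conditions hold: some $\lambda\ge0$ satisfies $\lambda'\Phi'q_*=0$ and $\Phi\lambda=\nu$. When $\lambda'\Phi'q_*=0$, the equation $\Phi\lambda=\nu$ is equivalent to $b(\mu,q_*,\lambda)=0$. Hence $\mathcal M$ is exactly the set of these multipliers.

(ii) The function $e$ is continuous and semialgebraic on $\mathbb S$, and it vanishes only at $q_*$. Apply Łojasiewicz's inequality.

(iii) Let $\tilde\ell(x)=\tilde f(x)+\nu'x$. Then $\nabla\tilde\ell(q_*)=0$, and $\ell(\mu,q,\lambda)=\tilde\ell(q)$ for every $\lambda\in\mathcal M$. Put $\varsigma=(\tilde\ell(q)-\bar\theta)_+$.

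Let $x$ be the projection of $q$ on the polyhedron $\{x:\Phi'x\ge0,\ \nu'x\le0\}$, which contains $q_*$. Then $\|x-q_*\|\le\|q-q_*\|$ and $\tilde\ell(x)\le\bar\theta$. Since

$$
\nu'q=\tilde\ell(q)-f(\mu,q)\le\varsigma+(\bar\theta-f(\mu,q))_+,
$$

Hoffman's bound gives $\|q-x\|\le C(e(q)+\varsigma)$. On the segment from $x$ to $q$ we have $\|\nabla\tilde\ell\|\le C\|q-q_*\|$. Therefore

$$
\varsigma\le C\|q-q_*\|\,(e(q)+\varsigma).
$$

For $q$ near $q_*$, the term in $\varsigma$ on the right can be absorbed into the left-hand side. $\square$

**Lemma B3.** *Let Assumption 2 hold at $\mu$.*

*(i) There is a $C$ such that, for all $\tilde\mu$ near $\mu$ and all $y\in\mathbb R^n$, some $x$ satisfies $\Phi(\tilde\mu)'x\ge0$ and $\|x-y\|\le Cv(\tilde\mu,y)$.*

*(ii) If $\bar\theta(\mu)$ is attained at a unique $q_*$, then for every $\dot\mu\in\mathbb R^d$, as $t\downarrow0$,*

$$
\bar\theta(\mu+t\dot\mu)=\bar\theta(\mu)+t\min_{a\in\mathcal A}a'\dot\mu+o(t).
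$$

Both parts are versions of standard results in parametric optimization. We give direct proofs.

**Proof.** (i) Let $O(\tilde\mu)$ be the orthogonal projection on the subspace defined by the zero restrictions. By linear independence, it is continuous near $\mu$, and $\|O(\tilde\mu)y-y\|\le Cv(\tilde\mu,y)$. Near $\mu$, the vector $O(\tilde\mu)x_0$ satisfies the other restrictions with a margin bounded away from zero. Take $x=O(\tilde\mu)[y+C'v(\tilde\mu,y)x_0]$ with $C'$ large.

(ii) With $\nu$ as in the previous proof and gradients evaluated at $(\mu,q_*)$, consider the linear program

$$
\max_{\delta\in\mathbb R^n}\big\{\nabla_\mu f'\dot\mu-\nu'\delta:\ \nabla_\mu g_j'\dot\mu+\phi_j'\delta\ge0\text{ whenever }g_j(\mu,q_*)=0\big\}.
$$

It is feasible by Assumption 2. Its dual is $\min_{\lambda\in\mathcal M}a(\mu,q_*,\lambda)'\dot\mu$, which is feasible by Lemma B2(i). The two values are therefore equal and attained.

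For an optimal $\delta$ we have $v(\mu+t\dot\mu,q_*+t\delta)=O(t^2)$. Correcting $q_*+t\delta$ by part (i) and normalizing proves the inequality "$\ge$".

Conversely, let $q_t$ attain $\bar\theta(\mu+t\dot\mu)$. The inequality just proved gives $e(q_t)=O(t)$, so $q_t\to q_*$. For every $\lambda\in\mathcal M$, Lemma B2(iii) then gives

$$
\bar\theta(\mu+t\dot\mu)\le\ell(\mu+t\dot\mu,q_t,\lambda)\le\bar\theta(\mu)+t\,a(\mu,q_*,\lambda)'\dot\mu+o(t).\qquad\square
$$

**Lemma B4.** *Uniformly on $\mathcal R$, $\|\mathbf A^j\|\le C(1+j)^{np-1}$ and $\|\Pi\|\le\|\Gamma_p^{-1}\|\le C$. For $m\ge2p$,*

$$
\|\Gamma_m^{-1}-\Pi\|+\|\Pi\Gamma_m\Pi-\Pi\|+\sum_{j\ge m}\|\Pi\mathbf A^j\|^2\le Cm^{-1/2}.
$$

**Proof.** The first bound follows from the Schur form of $\mathbf A$, whose diagonal entries have modulus at most one and whose nilpotent part is bounded. The second holds because $[\mathbf B,\mathbf A\mathbf B,\dots,\mathbf A^{p-1}\mathbf B]$ is bounded and block triangular with identity diagonal blocks.

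For $i\ge2p$ define

$$
N_i=I-\Gamma_p^{1/2}\Gamma_i^{-1}\Gamma_p^{1/2},\qquad \omega_i=\det\Gamma_{i-p}/\det\Gamma_i\in(0,1].
$$

Then $0\preceq N_i\preceq N_{i'}\preceq I$ for $i\le i'$. Since $\Gamma_i-\Gamma_p=\mathbf A^p\Gamma_{i-p}(\mathbf A^p)'$, we have $\det N_i=(\det\mathbf A)^{2p}\omega_i$.

Suppose that $\mathbf A$ is invertible. The eigenvalues of $N_{i'}^{-1/2}N_iN_{i'}^{-1/2}$ lie in $(0,1]$ and have product $\omega_i/\omega_{i'}\ge\omega_i$. Each of them is therefore at least $\omega_i$. Thus $N_{i'}-N_i\preceq(1-\omega_i)I$, that is,

$$
\Gamma_i^{-1}-\Gamma_{i'}^{-1}\preceq(1-\omega_i)\Gamma_p^{-1}. \tag{B.1}
$$

This argument needs only that $\mathbf A$ and $\Gamma_p$ are invertible. Applying it to $\mathbf A+\varepsilon I$ and letting $\varepsilon\to0$ extends (B.1) to singular $\mathbf A$.

The sum of $-\log\omega_i$ over $i=2p,3p,\dots,p\lfloor m/p\rfloor$ telescopes and is at most $C\log m$. Hence some $i\le m$ has $1-\omega_i\le C(\log m)/m$. Letting $i'\to\infty$ in (B.1) gives

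$$
0\preceq\Gamma_m^{-1}-\Pi\preceq\Gamma_i^{-1}-\Pi\preceq Cm^{-1/2}I.
$$

Next, $0\preceq\Pi\preceq\Gamma_i^{-1}$ implies $\Pi\Gamma_i\Pi\preceq\Pi$ for every $i\ge p$. Expanding $(\Gamma_m^{-1}-\Pi)\Gamma_m(\Gamma_m^{-1}-\Pi)\succeq0$ gives $\Pi\Gamma_m\Pi\succeq\Pi-(\Gamma_m^{-1}-\Pi)$. This bounds the second term.

It also shows that $\Pi(\Gamma_i-\Gamma_m)\Pi\preceq\Gamma_m^{-1}-\Pi$ for all $i\ge m$. Since $\mathbf A^j\Gamma_p(\mathbf A^j)'=\Gamma_{j+p}-\Gamma_j$, we obtain

$$
\sum_{j\ge m}\Pi\mathbf A^j\Gamma_p(\mathbf A^j)'\Pi\preceq p\,(\Gamma_m^{-1}-\Pi).
$$

Taking traces bounds the third term. $\square$

**Lemma B5.** *Let $\rho\in\mathcal R$ have Gaussian errors, and let $c\in\mathbb R^d$. Let $\rho_T(c)$ have reduced-form parameter $\mu+\Lambda c/\sqrt T$, Gaussian errors, and the same law of $X_1$ as $\rho$. Then $\rho_T(c)\in\mathcal R$ for large $T$, and under $P_\rho$,*

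$$
\log\frac{dP_{\rho_T(c)}}{dP_\rho}=c'Z-\frac12c'\Lambda c+o_p(1).
$$

**Proof.** Write $c=(\mathrm{vec}(K)',c_2')'$. Let $W$ be the symmetric matrix with $c_2'\mathrm{vech}(uu')=u'Wu$ for all $u$. The perturbed parameters are

$$
A_T=A+\Sigma K\Pi/\sqrt T,\qquad \Sigma_T=\Sigma+2\Sigma W\Sigma/\sqrt T.
$$

The strict inequalities in Assumption 1 continue to hold for large $T$.

To check the roots, let $\mathcal E$ be the invariant subspace of $\mathbf A$ that belongs to the eigenvalues of modulus one. By Lemma B4, $\Pi\mathbf A^j\to0$. The rows of $\Pi$ therefore lie in the stable invariant subspace of $\mathbf A'$, which is $\mathcal E^\perp$. So the perturbed companion matrix coincides with $\mathbf A$ on $\mathcal E$. The map that it induces on $\mathbb R^{np}/\mathcal E$ converges to one with spectral radius below one. Hence $\rho_T(c)\in\mathcal R$ for large $T$.

The residual at the perturbed parameter is $u_t-\Sigma K\Pi X_t/\sqrt T$. We expand the Gaussian log likelihood, using $\Pi H=O_p(1)$ and $\Pi S\Pi\to_p\Pi$ from Section A.1. The log likelihood ratio equals

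$$
\frac1{\sqrt T}\sum_t\big[u_t'K\Pi X_t+u_t'Wu_t-\mathrm{tr}(W\Sigma)\big]-\frac12\mathrm{tr}(K'\Sigma K\Pi)-\mathrm{tr}(W\Sigma W\Sigma)+o_p(1).
$$

By (A.3), the first term is $c'Z+o_p(1)$. The two constant terms sum to $-c'\Lambda c/2$. $\square$
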